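\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ep}{\varepsilon}
\newcommand{\cop}{\mathcal{COP}(p)}
\newcommand{\cp}{\mathcal{CP}(p)}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\CC}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{trace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the local description of the complementarity set\\ for the cone of copositive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
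\maketitle

\begin{abstract}
The complementarity set of a closed convex cone $\K$ consists of the orthogonal pairs in $\K\times\K^*$. For the copositive cone, Kostyukova described this set near a non-degenerate pair by bi-linear and linear equations in an extended set of variables.

We give a short proof of this theorem under the same assumptions. Only the sufficiency of the equations is checked directly. Their necessity then follows from Moreau's decomposition for an auxiliary cone defined by semidefinite constraints. The injectivity of one linear map controls the additional variables and also yields the independence of the equations.
\end{abstract}

\noindent\textbf{AMS classification:} 15B48, 90C25, 90C33, 90C46.

\section{Introduction}\label{S-1}

For a closed convex cone $\K$ in a Euclidean space, with dual cone $\K^*$, the complementarity set is
\[
\CC(\K):=\{(x,u):\ x\in\K,\ u\in\K^*,\ \langle x,u\rangle=0\}.
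\]
The optimality conditions of a linear problem over $\K$ say that a primal-dual pair lies in this set and in an affine subspace. It is therefore useful to describe $\CC(\K)$ by equations.

If $\K\subset\R^n$ is a proper cone, then $\CC(\K)$ is a manifold of dimension $n$. If $\K$ is also symmetric, then $n$ independent bi-linear identities hold on this manifold \cite{RNPA}. For positive semidefinite matrices they can be written as $XU+UX=0$, see \cite{AHO}. The cone $\cop$ of copositive matrices and its dual, the cone $\cp$ of completely positive matrices, behave differently. They have dimension $p(p+1)/2$ but admit only $p$ independent bi-linear identities \cite{GT}.

Kostyukova \cite[Theorem 4.3]{K} found a local substitute. Near a pair $(X^0,U^0)\in\CC(\cop)$ satisfying three non-degeneracy assumptions, $(X,U)$ belongs to $\CC(\cop)$ exactly when $U$ is a sum of symmetric blocks, placed in prescribed positions, each of which anticommutes with the corresponding principal submatrix of $X$. To our knowledge, no proof other than that of \cite{K} has appeared. It treats the two implications separately. Necessity is obtained by tracking the components of the zero set of a perturbed copositive matrix. Sufficiency uses a block expansion of the perturbed quadratic form. Both parts depend on a positive factorization constructed by an explicit perturbation.

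In this paper, we prove the same theorem by a shorter route, based on three observations.
\begin{itemize}
\item One implication is enough. By Moreau's theorem \cite{Mo}, every complementarity set is parametrized by the difference $X-U$. Hence a local inclusion between two such sets is a local equality. This is the conic case of Minty's parametrization of a maximal monotone operator \cite{Mi}; see \cite{KKMP} for local maximality in general.
\item The positive factorization need not be constructed. The matrices that have one form a dense convex subset of a face of $\cp$, and such a subset contains the relative interior of the face.
\item For fixed $X$, the equations are linear in the blocks, and their operator is injective at $X^0$. So the blocks converge whenever $(X,U)\to(X^0,U^0)$.
\end{itemize}
The block expansion is replaced by the first-order condition for a minimum on the simplex. The equations, the assumptions, and the idea of using positive factors and positive definite sums of blocks are taken from \cite{K}. None of the results of \cite{K} is assumed.

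Section \ref{S-2} fixes the notation and lists the classical facts that we use. Section \ref{S-3} introduces the assumptions and proves three auxiliary propositions. The theorem is proved in Section \ref{S-4}, and the independence of the equations in Section \ref{S-5}. Section \ref{S-6} comments on the assumptions and on the relation to the original proof.

\section{Problem statement}\label{S-2}

Let $P=\{1,\dots,p\}$, let $e_k$, $k\in P$, be the standard basis of $\R^p$, and put
\[
T:=\{t\in\R^p_+:\|t\|_1=1\},\qquad \supp(t):=\{k\in P:e_k^\top t\ne0\}.
\]
A vector or matrix is called \emph{positive} if all its entries are positive, and $E$ is an identity matrix. The space $\Sym(p)$ of symmetric $p\times p$ matrices carries the inner product $X\bullet U=\tr(XU)$. Norms on this space and on products of such spaces are Euclidean. We write $\Sym_+(p)$ for the positive semidefinite cone and $A\circ B:=AB+BA$. The symbols $\ri$, $\cl$, $\conv$ denote relative interior, closure and convex hull. The mutually dual cones under study are
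\[
\cop=\{X\in\Sym(p):t^\top Xt\ge0\ \ \forall t\in T\},\qquad
\cp=\conv\{tt^\top:t\in\R^p_+\}.
\]
Our task is to characterize by equations the pairs of $\CC(\cop)$ that are close to a given pair $(X^0,U^0)\in\CC(\cop)$.

We rely on three classical facts.
\begin{itemize}
\item[(F1)] If $\mathcal G$ is a convex set in a Euclidean space, then $\ri(\cl\mathcal G)=\ri\mathcal G$ \cite[Theorem 6.3]{R}.
\item[(F2)] A matrix $\M\in\R^{q\times n}$ with $n\ge q$ has a polar decomposition $\M=(\M\M^\top)^{1/2}Q$, where $QQ^\top=E$. The square root is continuous on $\Sym_+(q)$. See \cite[Chapter 7]{HJ}.
\item[(F3)] If $\K\subset\Sym(p)$ is a closed convex cone, then every element of $\Sym(p)$ equals $X-U$ for some $(X,U)\in\CC(\K)$ \cite{Mo}.
\end{itemize}
Any two pairs $(X,U)$, $(X',U')$ in $\CC(\K)$ satisfy
\begin{equation}\label{minty}
\|(X,U)-(X',U')\|\le\|(X-U)-(X'-U')\|,
\end{equation}
since the square of the right side exceeds that of the left by $2X\bullet U'+2X'\bullet U\ge0$.

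Finally, if $X\in\Sym(p)$ and $t$ minimizes $t^\top Xt$ over $T$, then
\begin{equation}\label{kkt}
e_k^\top Xt\ge t^\top Xt\quad\forall k\in P,\qquad\text{with equality for }k\in\supp(t).
\end{equation}
Indeed, the derivatives in the directions $e_k-t$ are non-negative, and their average with the weights $e_k^\top t$ is zero.

\section{Auxiliary constructions and results}\label{S-3}

Fix $(X^0,U^0)\in\CC(\cop)$. We first recall from \cite{K} the data in terms of which the theorem is stated. Let $T_a(X^0):=\{t\in T:t^\top X^0t=0\}$ be the set of normalized zeros of $X^0$. Its convex hull is a polytope (see, e.g., \cite{KT}), whose vertices are denoted by $\tau(j)$, $j\in J\subset\mathbb N$. By \eqref{kkt}, we have $X^0\tau(j)\ge0$. Put
\[
M(j):=\{k\in P:e_k^\top X^0\tau(j)=0\},\quad j\in J.
\]
Let $J(s)$, $s\in S$, be non-empty subsets of $J$, none contained in another, such that
\begin{itemize}
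\item[a)] $J=\bigcup_{s\in S}J(s)$;
\item[b)] the set $P_*(s):=\bigcup_{i\in J(s)}\supp(\tau(i))$ is contained in $M(j)$ for all $j\in J(s)$;
\item[c)] if $i\in J(\bar s)\setminus J(s)$, then $\supp(\tau(i))\not\subset M(j)$ for some $j\in J(s)\setminus J(\bar s)$.
\end{itemize}
In \cite{K} such a family is taken with $|S|$ maximal, which we do not need. Choose $J_b(s)\subset J(s)$ so that the vectors $\tau(j)$, $j\in J_b(s)$, form a basis of $\spn\{\tau(j):j\in J(s)\}$. The assumptions are as follows.

\medskip
\noindent\textbf{Assumption j).} $U^0\in\ri\mathcal F$, where $\mathcal F:=\{U\in\cp:X^0\bullet U=0\}$.

\smallskip
\noindent\textbf{Assumption jj).} The following family of matrices is linearly independent:
\begin{equation}\label{indep}
(\tau(i)+\tau(j))(\tau(i)+\tau(j))^\top,\qquad i,j\in J_b(s),\ i\le j,\ s\in S.
\end{equation}

\noindent\textbf{Assumption jjj).} $M(j)=P_*(s)$ for all $j\in J(s)$ and $s\in S$.

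\medskip
Put $p(s):=|P_*(s)|$ and identify $\R^{p(s)}$ with the subspace of vectors in $\R^p$ supported in $P_*(s)$. For $X\in\Sym(p)$, let $X(s)$ be the principal submatrix indexed by $P_*(s)$; it is also written $\mathcal A(X,s)$ in \cite{K}. For $Y\in\Sym(p(s))$, let $\B(Y,s)\in\Sym(p)$ have $Y$ in this position and zeros elsewhere. Thus $X\bullet\B(Y,s)=X(s)\bullet Y$. Denote $H(s):=\ker X^0(s)$.

The case $T_a(X^0)=\emptyset$ is included: then $J=S=\emptyset$, and sums over $S$ are zero.

Our first proposition collects known facts on zeros, cf.\ \cite{D}, \cite[Proposition 3, Corollary 3]{KT} and \cite[Propositions 3.1 and A.3]{K}. We prove them in the form needed here.

\begin{proposition}\label{P-zero}
\emph{1)} For every $s\in S$, the matrix $X^0(s)$ is positive semidefinite. Its kernel is $H(s)=\spn\{\tau(j):j\in J(s)\}$, and it contains a positive vector $\bar t(s)\in\R^{p(s)}$.

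\emph{2)} Under Assumption jjj), for every $t\in T_a(X^0)$ there is $s\in S$ such that $t\in H(s)$ and $e_k^\top X^0t>0$ for all $k\notin P_*(s)$.
\end{proposition}

\begin{proof}
By a)--c), a vertex $\tau(i)$ with $i\notin J(s)$ is not supported in $P_*(s)$. Every $t\in T_a(X^0)$ is a convex combination of vertices supported in $\supp(t)$. Hence
\begin{equation}\label{support}
t\in T_a(X^0),\ \ \supp(t)\subset P_*(s)\quad\Longrightarrow\quad t\in\conv\{\tau(j):j\in J(s)\}.
\end{equation}

1) By b), the kernel $H(s)$ contains the vectors $\tau(j)$, $j\in J(s)$, and their sum $\bar t(s)$, which is positive. Given $v\in\R^{p(s)}$, take $\lambda$ so large that $t:=v+\lambda\bar t(s)$ is positive. Then $v^\top X^0(s)v=t^\top X^0t\ge0$. If $v\in H(s)$, then \eqref{support} applies to $t/\|t\|_1$, so $v\in\spn\{\tau(j):j\in J(s)\}$.

2) The number $t^\top X^0t=0$ is a convex combination of the non-negative numbers $t^\top X^0\tau(j)$, so one of these is zero. For this $j$, and $s$ such that $j\in J(s)$, we get $\supp(t)\subset M(j)=P_*(s)$. By jjj), every $\tau(i)$, $i\in J(s)$, has both asserted properties. By \eqref{support}, so does $t$.
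\end{proof}

\begin{proposition}\label{P-factor}
Let Assumptions j) and jjj) hold. Then there are positive matrices $\M(s)\in\R^{p(s)\times n(s)}$, $s\in S$, with $n(s)\ge p(s)$ and with column space $H(s)$, such that
\begin{equation}\label{factor}
U^0=\sum_{s\in S}\B(W^0(s),s),\qquad W^0(s):=\M(s)\M(s)^\top.
\end{equation}
In particular, for all $s\in S$,
\begin{equation}\label{strict}
X^0(s)W^0(s)=0\quad\text{and}\quad X^0(s)+W^0(s)\ \text{is positive definite}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the set of all matrices that can be written as in \eqref{factor} with factors of the stated kind. Then $\mathcal G\subset\mathcal F$. The set $\mathcal G$ is convex: for $0<\lambda<1$, use the concatenated factors $[\sqrt\lambda\,\M(s),\ \sqrt{1-\lambda}\,\M'(s)]$.

Any $U\in\mathcal F$ is a sum of matrices $tt^\top$ with $t\ge0$ and $t^\top X^0t=0$. By Proposition \ref{P-zero}, the terms can be grouped as $U=\sum_s\B(N(s)N(s)^\top,s)$, where the columns of $N(s)$ are non-negative vectors of $H(s)$. Pad $N(s)$ with zero columns until it has at least $p(s)$ columns. Make all columns positive by adding a small multiple of $\bar t(s)$, and then move them slightly within $H(s)$ so that they span it. This gives elements of $\mathcal G$ arbitrarily close to $U$.

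Since $\mathcal F$ is closed, $\mathcal F=\cl\mathcal G$. By j) and (F1), $U^0\in\ri\mathcal F\subset\mathcal G$. Relations \eqref{strict} hold because $X^0(s)$ and $W^0(s)$ are positive semidefinite with kernels $H(s)$ and $H(s)^\perp$.
\end{proof}

For $X\in\Sym(p)$, define a linear map on tuples $W=(W(s),\,s\in S)$, $W(s)\in\Sym(p(s))$, by
\[
L_XW:=\Big(\big(X(s)\circ W(s),\,s\in S\big),\ \sum_{s\in S}\B(W(s),s)\Big).
\]

\begin{proposition}\label{P-inj}
Under Assumption jj), the map $L_{X^0}$ is injective.
\end{proposition}

\begin{proof}
Let $L_{X^0}W=0$, and recall that $X^0(s)$ is positive semidefinite. If $X^0(s)v=\lambda v$ with $\lambda>0$, then $(X^0(s)+\lambda E)W(s)v=0$, whence $W(s)v=0$. So the symmetric matrix $W(s)$ vanishes on $H(s)^\perp$. By Proposition \ref{P-zero}, it is a linear combination of the matrices $\tau(i)\tau(j)^\top+\tau(j)\tau(i)^\top$, $i,j\in J_b(s)$. These span the same space as the matrices \eqref{indep} with this $s$. Since $\sum_s\B(W(s),s)=0$, Assumption jj) gives $W=0$.
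\end{proof}

\section{System of defining equations}\label{S-4}

The defining equations of \cite{K}, in the variables $X,U\in\Sym(p)$ and $W(s)\in\Sym(p(s))$, $s\in S$, are
\begin{equation}\label{system}
X(s)W(s)+W(s)X(s)=0\quad\forall s\in S,\qquad U=\sum_{s\in S}\B(W(s),s).
\end{equation}
In short, $L_XW=(0,U)$. By Proposition \ref{P-factor}, the triple $(X^0,U^0,W^0)$ is a solution. We begin with the sufficiency of these equations.

\begin{theorem}\label{T-suff}
Let Assumptions j)--jjj) hold. There is $\ep_1>0$ such that every solution $(X,U,W)$ of \eqref{system} with $\|(X,U)-(X^0,U^0)\|\le\ep_1$ satisfies
\[
(X,U)\in\CC(\cop),\qquad X(s)\in\Sym_+(p(s)),\quad W(s)\in\mathcal{CP}(p(s))\quad\forall s\in S.
\]
\end{theorem}

\begin{proof}
It suffices to take any sequence of solutions $(X_\nu,U_\nu,W_\nu)$ with $(X_\nu,U_\nu)\to(X^0,U^0)$ and to verify the conclusions for large $\nu$.

\emph{Step 1: $W_\nu\to W^0$.} Since $L_{X_\nu}\to L_{X^0}$ and $L_{X^0}$ is injective, there is $c>0$ such that, for large $\nu$,
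\[
c\|W_\nu-W^0\|\le\|L_{X_\nu}(W_\nu-W^0)\|=\|(0,U_\nu)-L_{X_\nu}W^0\|.
\]
The right side tends to $\|(0,U^0)-L_{X^0}W^0\|=0$.

\emph{Step 2: $A:=X_\nu(s)$ and $B:=W_\nu(s)$ are positive semidefinite.} By Step 1 and \eqref{strict}, the sum $A+B$ is positive definite for large $\nu$. Let $v$ be a unit eigenvector of $A$ with eigenvalue $\lambda\ne0$. Then $0=v^\top(A\circ B)v=2\lambda\,v^\top Bv$, and so $\lambda=v^\top(A+B)v>0$. The same argument applies to $B$.

\emph{Step 3: $U_\nu\in\cp$.} By (F2), $\M(s)=W^0(s)^{1/2}Q$ with $QQ^\top=E$. The matrices $\M_\nu:=W_\nu(s)^{1/2}Q$ tend to $\M(s)$, so they are positive for large $\nu$. Hence $W_\nu(s)=\M_\nu\M_\nu^\top$ is completely positive for every $s$, and so is $U_\nu$.

\emph{Step 4: $X_\nu\in\cop$.} Suppose that this fails for infinitely many $\nu$, and for these $\nu$ let $t_\nu$ minimize $t^\top X_\nu t$ over $T$. Along a subsequence, the vectors $t_\nu$ have a common support $I$ and tend to some $t\in T$. By \eqref{kkt},
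\[
e_k^\top X_\nu t_\nu=t_\nu^\top X_\nu t_\nu<0\quad\forall k\in I,\qquad\text{and hence}\qquad e_k^\top X^0t\le0\quad\forall k\in I.
\]
As $\supp(t)\subset I$ and $X^0$ is copositive, $t\in T_a(X^0)$. Part 2) of Proposition \ref{P-zero} now shows that $I\subset P_*(s)$ for some $s$. But then $t_\nu^\top X_\nu t_\nu\ge0$ for large $\nu$ by Step 2, a contradiction.

Finally, taking traces in \eqref{system} gives $X_\nu\bullet U_\nu=\sum_sX_\nu(s)\bullet W_\nu(s)=0$.
\end{proof}

We can now prove the main theorem of \cite{K}.

\begin{theorem}[{\cite[Theorem 4.3]{K}}]\label{T-main}
Let $(X^0,U^0)\in\CC(\cop)$ satisfy Assumptions j)--jjj). There is $\ep_0>0$ such that, for all $X,U\in\Sym(p)$ with $\|(X,U)-(X^0,U^0)\|\le\ep_0$, we have $(X,U)\in\CC(\cop)$ if and only if \eqref{system} holds for some $W(s)\in\Sym(p(s))$, $s\in S$.
\end{theorem}

\begin{proof}
Put $\ep_0:=\ep_1/\sqrt2$. Sufficiency is Theorem \ref{T-suff}. For necessity, consider the mutually dual cones
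\[
\K_0:=\{X\in\Sym(p):X(s)\in\Sym_+(p(s))\ \forall s\in S\},\qquad
\K_0^*=\Big\{\sum_{s\in S}\B(W(s),s):W(s)\in\Sym_+(p(s))\Big\}.
\]
(The second cone is closed because the trace of the sum bounds every $W(s)$.) Orthogonal positive semidefinite matrices have zero product, so every pair in $\CC(\K_0)$ satisfies \eqref{system} with some $W$. By Propositions \ref{P-zero} and \ref{P-factor}, $(X^0,U^0)\in\CC(\K_0)$.

Let $(X,U)\in\CC(\cop)$ be within $\ep_0$ of $(X^0,U^0)$. By (F3), there is $(X',U')\in\CC(\K_0)$ with $X'-U'=X-U$. Inequality \eqref{minty} for the cone $\K_0$ gives
\[
\|(X',U')-(X^0,U^0)\|\le\|(X-U)-(X^0-U^0)\|\le\sqrt2\,\ep_0=\ep_1 .
\]
Hence $(X',U')\in\CC(\cop)$ by Theorem \ref{T-suff}. Now \eqref{minty} for the cone $\cop$ gives $(X,U)=(X',U')$. Thus $(X,U)$ satisfies \eqref{system} with some $W$.
\end{proof}

\begin{remark}
The map $L_X$ is injective for $X$ near $X^0$, so the matrices $W(s)$ are unique when $\ep_0$ is small. In particular, our $W^0(s)$ are the matrices so denoted in \cite{K}. The versions for families $(X(\ep),U(\ep))\to(X^0,U^0)$, namely Theorems 4.1 and 4.2 of \cite{K}, follow at once from Theorems \ref{T-main} and \ref{T-suff} above, respectively.
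\end{remark}

\section{Independence of the bi-linear equations}\label{S-5}

The bi-linear part of \eqref{system} is $\Omega(X,W)=0$, where $\Omega(X,W):=(X(s)\circ W(s),\,s\in S)$. It consists of $m:=\sum_sp(s)(p(s)+1)/2$ scalar equations. Their independence is not needed for Theorem \ref{T-main}, but it is a quick consequence of Proposition \ref{P-inj}. As in \cite{K}, we examine the orthogonal complement of the range of the derivative.

\begin{proposition}[{\cite[Proposition 5.1]{K}}]\label{P-rank}
Let Assumption jj) hold and let $W^0(s)\in\Sym(p(s))$, $s\in S$, satisfy \eqref{strict}. Then the derivative of $\Omega$ at $(X^0,W^0)$ has rank $m$.
\end{proposition}

\begin{proof}
Let $Y=(Y(s),\,s\in S)$ be orthogonal to the range of the derivative, and put $Z(s):=W^0(s)\circ Y(s)$. Varying $W$ and $X$ separately, we obtain
\[
X^0(s)\circ Y(s)=0\quad\forall s\in S,\qquad\sum_{s\in S}\B(Z(s),s)=0.
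\]
Since $X^0(s)$ and $W^0(s)$ commute, $X^0(s)\circ Z(s)=W^0(s)\circ(X^0(s)\circ Y(s))=0$. Thus $L_{X^0}Z=0$, and so $Z=0$. For the positive definite matrix $C:=X^0(s)+W^0(s)$ we now have $C\circ Y(s)=0$. Hence $\tr(Y(s)CY(s))=0$, which forces $Y(s)=0$.
\end{proof}

\section{Some comments on the assumptions and the proof}\label{S-6}

\emph{Role of the assumptions.} Assumption j) is invoked only in Proposition \ref{P-factor}, Assumption jj) only in Proposition \ref{P-inj}, and Assumption jjj) only through part 2) of Proposition \ref{P-zero}. The consequences of violating them are discussed in \cite[Section 6]{K}.

\medskip
\noindent\emph{The auxiliary cone.} The proof shows that $\CC(\cop)$ and $\CC(\K_0)$ coincide near $(X^0,U^0)$. The two cones themselves need not coincide near $X^0$. For example, let $p=2$, $X^0=0$ and $U^0=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Then $S=\{1\}$, $P_*(1)=P$, all three assumptions hold, and $\K_0=\Sym_+(2)$. The matrix $\delta(e_1e_2^\top+e_2e_1^\top)$ is copositive and lies outside $\K_0$ for every $\delta>0$. This is why we compare complementarity sets and not cones.

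\medskip
\noindent\emph{Unrestricted blocks.} Theorem \ref{T-main}, like \cite[Theorem 4.3]{K}, does not require $W$ to be close to $W^0$. The sufficiency result \cite[Theorem 4.2]{K}, from which it is deduced there, has the convergence $W\to W^0$ as a hypothesis. Step 1 shows that this hypothesis holds automatically.

\medskip
\noindent\emph{Relation to the original proof.} The analysis of perturbed zero sets in \cite[Theorem 4.1]{K} is replaced by two applications of \eqref{minty}. Proposition \ref{P-factor} gives conditions ii) and iii) of \cite[Proposition 3.3]{K} together, without the description of $\ri\mathcal F$ in \cite[Lemma 3.2]{K} or the perturbation computation based on it. For $X^0=0$, it is the known fact that interior points of $\cp$ have positive factors of full rank \cite{Di}; see also \cite{DS}. Step 2 reproves the semidefiniteness assertion of \cite[Proposition A.1]{K}. Step 3 is the idea of \cite[Proposition 3.5]{K}, which rests on the orthogonal equivalence of factors \cite{GD}; we use the square root to choose the factor continuously. Step 4 is the usual identification of active constraints under strict complementarity, and replaces the block expansion in \cite[Theorem 4.2]{K}.

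\section{Conclusion}

Under Assumptions j)--jjj), the complementarity set of $\cop$ agrees locally with that of the cone $\K_0$, which is defined by semidefinite constraints on finitely many principal submatrices. Kostyukova's defining equations are the usual complementarity equations for these constraints, and Moreau's decomposition reduces their justification to one inclusion. The reduction uses only (F3) and \eqref{minty}, so it remains available for other cones and under weaker assumptions, whenever that inclusion can be established.

\end{document}
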